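# The uniform law of the logarithm for local polynomial regression estimators of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the degree of a local polynomial regression estimator may grow before the uniform law of the logarithm breaks down. Consider a fit of degree $p\to\infty$ and bandwidth $h$ in dimension $d$, with $h/p$ polynomially small in $n$. The law holds as soon as $n(h/p)^d/\log n\to\infty$, and in the Gaussian model this condition is necessary. The law is uniform in $(h,p)$ and covers derivatives, and its constant depends on the kernel only through its support. The admissible degrees go far beyond those for which the empirical moment matrix can be replaced by its expectation. For $d=1$ we also show that the Lebesgue constant of the fit is $p^{o(1)}$ over the whole range, which allows centering at the regression function under undersmoothing.

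*Key words:* local polynomial fitting, growing degree, strong uniform consistency, law of the logarithm, Christoffel–Darboux kernel, Lebesgue constant.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random pair $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Put $m(x)=\mathbb E[Y\mid X=x]$ and $\varepsilon=Y-m(X)$. We wish to estimate $m^{(k)}=D^km$, for a fixed multi-index $k$ of order $|k|\ge0$. Let $I$ and $J$ be nondegenerate compact rectangles with $I\subset\operatorname{int}J$. We assume that

(F.1) $f$ is positive and continuous on $J$;

(F.2) $\sigma^2(x)=\operatorname{Var}[Y\mid X=x]$ is positive and continuous on $J$;

(F.3) $\sup_{x\in J}\mathbb E[\exp(c\,\varepsilon^2)\mid X=x]<\infty$ for some $c>0$.

Let $S=-S\subset\mathbb R^d$ be a compact convex set with nonempty interior. Write $\|\cdot\|_S$ for the norm with unit ball $S$, and $S^\circ=\{\xi:\xi\cdot u\le1\text{ for all }u\in S\}$ for the polar body. The kernel $K$ is normalized by $K(0)=1$ and satisfies

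(K.1) $K$ vanishes outside $S$, and its restriction to $S$ is Lipschitz;

(K.2) $K(u)\ge c(1-\|u\|_S)^\alpha$ on $S$, for some $c,\alpha>0$.

This covers the uniform, triangular, Epanechnikov and tricube kernels, in radial or product form.

Let $\mathcal P_p$ be the space of real polynomials of total degree at most $p$. Let $\hat P_x$ minimize
$$\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)\{Y_i-P(X_i)\}^2,\qquad P\in\mathcal P_p. \tag{1.1}$$
When the minimizer is unique, the local polynomial estimator and its conditional expectation given the design are
$$\hat m_n^{(k)}(x)=(D^k\hat P_x)(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad \bar m_n^{(k)}(x)=\sum_{i=1}^nW_i(x)m(X_i).$$

For $d=1$ and fixed $p$, Blondin [3, Theorem 3.2] gives the exact almost sure rate of the maximal deviation of this estimator, building on Einmahl and Mason [9]. The constant involves the $L_2$ norm of the equivalent kernel $K_{(k,p)}$. Dony, Einmahl and Mason [7] obtain consistency uniformly in the bandwidth, also for fixed $p$. We ask: *how large may $p$ be for the exact law to remain true, and what becomes of its constant?*

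The argument of [3] linearizes the estimator around the expected moment matrix. The standard theory of least squares in growing dimension also rests on the convergence of that matrix [1, 5, 6]. For $d=1$ and the uniform kernel, this confines $p$ to the order $(nh)^{1/2}$, up to logarithms. Beyond that order the fitted polynomial is unstable on the window taken as a whole [15]. We show that its value and derivatives at the center nevertheless obey the exact law up to $p=o(nh/\log n)$.

The relevant scale is
$$b=h/p.$$
Fix $h_0>0$ with $I+h_0S\subset\operatorname{int}J$, a number $\gamma\in(0,1)$, and a nondecreasing sequence $\omega_n\to\infty$. Let $\Theta_n$ be the set of pairs $(h,p)\in(0,h_0]\times\mathbb N$ such that

(H.1) $p\ge\omega_n$;

(H.2) $nb^d\ge\omega_n\log n$;

(H.3) $b^d\le n^{-\gamma}$.

**Remark 1.1.** 1) Condition (H.2) says that the number of observations per fitted coefficient is large compared with $\log n$. The bandwidth need not tend to zero.

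2) Condition (H.3) is automatic when $h$ is polynomially small or $p$ is polynomially large. It is stronger than the analogue $\log(1/b)/\log\log n\to\infty$ of the condition in [3]. We do not treat subpolynomial decay of $b$.

**Remark 1.2.** The limit kernel below is known for *fixed* measures. See Lubinsky [13] for $d=1$, Kroó and Lubinsky [12] for the ball, and Ganzburg [10] and Huang [11] for symmetric convex bodies. We use the compactness and approximation scheme of [10, 11]. Here the measures are random, atomic and vary with $p$, and their norms on $\mathcal P_p$ need not be comparable to the population norms. Bertin and Klutchnikoff [2] express the variance of local polynomial density estimators through Christoffel functions, in a setting where the moment matrix is deterministic.

Section 2 states the law and its converse. Section 3 deals with the bias. The proofs are in Section 4.

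## 2. The law of the logarithm, uniformly in the degree

Define the real function
$$L_k(t)=\frac1{(2\pi)^d}\int_{S^\circ}(-i\xi)^ke^{i\xi\cdot t}\,d\xi,\qquad\text{so that}\qquad\|L_k\|_2^2=\frac1{(2\pi)^d}\int_{S^\circ}\xi^{2k}\,d\xi .$$
Set
$$\Delta_n^\pm(h,p)=\Big\{\frac{nb^{d+2|k|}}{2\log(b^{-d})}\Big\}^{1/2}\sup_{x\in I}\pm\big\{\hat m_n^{(k)}(x)-\bar m_n^{(k)}(x)\big\},$$
with the value $+\infty$ if (1.1) has several minimizers for some $x\in I$.

**Theorem 2.1.** *Assume (F.1–3) and (K.1–2). With probability one,*
$$\sup_{(h,p)\in\Theta_n}\big|\Delta_n^\pm(h,p)-\sigma_k(I)\big|\longrightarrow0,$$
*where*
$$\sigma_k(I)=\sup_{x\in I}\Big\{\frac{\sigma^2(x)}{(2\pi)^df(x)}\int_{S^\circ}\xi^{2k}\,d\xi\Big\}^{1/2}.$$

The theorem applies to any data-driven choice of $(h,p)$ that eventually lies in $\Theta_n$. For $S=[-1,1]$, every kernel gives the same constant,
$$\sigma_k(I)=\sup_{x\in I}\frac{\sigma(x)}{\sqrt{\pi(2k+1)f(x)}}.$$

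The next result shows that $\omega_n$ in (H.2) cannot be replaced by a constant, however large.

**Theorem 2.2.** *Let $X$ be uniform on $J=[0,1]^d$, let $\varepsilon$ be standard normal and independent of $X$, and assume (K.1–2). Let $h_n\le h_0$ and $p_n\to\infty$ be nonrandom, with $\liminf n(h_n/p_n)^d/\log n<\infty$. Then, for some $\delta>0$,*
$$\limsup_{n\to\infty}\mathbb P\big\{\Delta_n^+(h_n,p_n)>\sigma_k(I)+\delta\big\}>0 .$$

In this model, take $h_n\le h_0$ and $p_n\to\infty$ satisfying (H.3). The law then holds, almost surely or in probability, **if and only if** $p_n^d=o(nh_n^d/\log n)$.

**Remark 2.1.** 1) Proposition 4.1 below, applied to the measures $K(t/p)\,dt$, gives $\int K_{(k,p)}^2\sim p^{d+2|k|}\|L_k\|_2^2$. So the normalization in [3] remains exact on all of $\Theta_n$.

2) Let $k=0$, and write $|\cdot|$ for volume. By Lemma 3, the conditional variance of the estimator is asymptotic to
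$$\sigma^2(x)\,\frac{\dim\mathcal P_p}{nh^d|S|f(x)}\cdot\frac{d!\,|S|\,|S^\circ|}{(2\pi)^d}.$$
For a given number of observations per coefficient, the window thus enters through its volume product. By the Blaschke–Santaló inequality, ellipsoidal windows give the largest variance.

## 3. Lebesgue constants and the bias

The bias is controlled by the Lebesgue constant
$$\mathcal L_n(x)=b^{|k|}\sum_{i=1}^n|W_i(x)|.$$

**Theorem 3.1.** *Assume (F.1) and (K.1–2). With probability one, uniformly in $x\in I$ and $(h,p)\in\Theta_n$, we have $\mathcal L_n(x)=O(p^{d/2})$. If $d=1$, then in the same sense*
$$\mathcal L_n(x)=O(p^\epsilon)\qquad\text{for every }\epsilon>0.$$

For $d=1$, the error of the noiseless fit at the center is therefore at most $p^{o(1)}$ times the error of best uniform approximation on the window.

Let $\tilde{\mathbb E}[\hat m_n^{(k)}(x)]$ denote the nonrandom centering used in [3]. It is obtained by replacing (1.1) with its expectation.

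**Corollary 3.1.** *Assume (F.1–3) and (K.1–2). Let $m$ agree on $J$ with a function in the Hölder class $C^\beta(\mathbb R^d)$, where $\beta>|k|$. If $d=1$ and $\gamma>1/(2\beta+1)$, then Theorem 2.1 remains true with $\bar m_n^{(k)}$ replaced by $m^{(k)}$ or by $\tilde{\mathbb E}[\hat m_n^{(k)}]$. For arbitrary $d$ and $\gamma$, the same holds on the part of $\Theta_n$ where $nh^db^{2\beta}\le1$.*

For $d=1$ this is the usual polynomial undersmoothing condition, imposed on $h/p$ alone. We do not claim that the condition for $d\ge2$ is optimal.

## 4. Proofs

The letters $C,c$ denote positive constants that may change from line to line. We write $B(t,r)$ for a closed Euclidean ball and $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$.

### 4.1. Reproducing kernels of varying measures

Let $\mathcal H$ be the space of real $L_2$ functions whose Fourier transform is supported in $S^\circ$. Then $L_k\in\mathcal H$, and
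$$D^kF(0)=\int FL_k\,dt,\qquad F\in\mathcal H. \tag{4.1}$$
Let $\mathcal D$ be the dense subspace of $\mathcal H$ consisting of the functions $\int\phi(\xi)e^{i\xi\cdot t}d\xi$ with $\phi\in C_c^\infty(\operatorname{int}S^\circ)$.

Our first lemma is an elementary multivariate relative of Rakhmanov's interior bound [14].

**Lemma 1.** *Let $Q\in\mathcal P_p$, $p\ge1$. Suppose that every ball of radius $\rho/(100p)$ inside $B(t,\rho)$ contains a point where $|Q|\le\theta$. Then $|Q(t)|\le2\theta$.*

*Proof.* We may take $t=0$ and $\rho=1$. Put $V(u)=Q(u)(1-|u|^2)^p$, and let $M=\max_{|u|\le1}|V(u)|=|V(u_0)|$. Assume $M>0$.

On $B(0,1/2)$ we have $|Q|\le(4/3)^pM$. Chebyshev's growth inequality, applied on lines through the origin, gives $|Q|\le(16/3)^pM$ on $B(0,1)$. Hence $1-|u_0|^2\ge3/16$, and so $|u_0|<0.91$.

Since $V\in\mathcal P_{3p}$, Bernstein's inequality at the midpoint of segments of half-length $0.08$ gives $|\nabla V|\le50pM$ on $B(0,0.92)$. Some point within $1/(100p)$ of $u_0$ has $|V|\le\theta$. Thus $M\le\theta+M/2$, and $|Q(0)|\le M\le2\theta$. $\square$

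The second lemma is classical in substance and goes back to Bernstein; see [10].

**Lemma 2.** *For $F\in\mathcal D$ there exist $r>1$ and $C,c>0$ with the following property. For every $p\ge1$ and $s\in\mathbb R^d$, some $Q\in\mathcal P_p$ satisfies*
$$\sup_{t\in rpS}|F(s+t)-Q(t)|+|D^kF(s)-D^kQ(0)|\le Ce^{-cp}.$$

*Proof.* Choose $r>1$ with $\operatorname{supp}\phi\subset r^{-2}S^\circ$, and $\theta>0$ with $\sinh\theta<r\theta$. Estimating $z\mapsto e^{ipz/r}$ on the Bernstein ellipse of parameter $e^\theta$ bounds its $j$th Chebyshev coefficient by $2\exp(pr^{-1}\sinh\theta-j\theta)$. Its Chebyshev partial sum $q$ of degree $p$ therefore approximates it on $[-1,1]$ within $Ce^{-cp}$, together with the derivatives up to order $|k|$. Take
$$Q(t)=\operatorname{Re}\int\phi(\xi)e^{i\xi\cdot s}q(r\,\xi\cdot t/p)\,d\xi.\qquad\square$$

Given integers $p=p_n\to\infty$, call a sequence of measures $\nu_n$ on $\mathbb R^d$ *admissible* if

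(A.1) $\operatorname{supp}\nu_n\subset(1+o(1))pS$, and $\sup_t\nu_n(B(t,1))=O(1)$;

(A.2) $\liminf_n\inf_{t\in rpS}\nu_n(B(t,\eta))>0$ for all $r\in(0,1)$ and $\eta>0$;

(A.3) $\nu_n(s_n+\cdot)$ converges vaguely to Lebesgue measure whenever $s_n=o(p)$.

Admissibility passes to subsequences and to translates by $o(p)$. It requires no lower bound near the boundary of $pS$.

**Proposition 4.1.** *Let $(\nu_n)$ be admissible. For large $n$, $\|\cdot\|_{\nu_n}$ is a norm on $\mathcal P_p$. Define $G_n\in\mathcal P_p$ by*
$$\int G_nQ\,d\nu_n=D^kQ(0),\qquad Q\in\mathcal P_p.$$
*Then $G_n\to L_k$ locally uniformly, $\|G_n\|_{\nu_n}\to\|L_k\|_2$, and*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\int_{|t|>R}G_n^2\,d\nu_n=0. \tag{4.2}$$

*Proof.* Fix $r<1$, and take $\rho>0$ with $rS+B(0,\rho)\subset\operatorname{int}S$. By (A.2), for large $n$, every ball of radius $\rho/100$ in $p(rS+B(0,\rho))$ contains a point where $|Q|\le C\|Q\|_{\nu_n}$. Lemma 1, applied to the balls $B(t,\rho p)$, gives
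$$\sup_{rpS}|Q|\le C_r\|Q\|_{\nu_n},\qquad Q\in\mathcal P_p.$$
This proves the first assertion.

Now let $\|t\|_S\le(1-r)p/2$ and $y\in\mathbb R^d\setminus\{0\}$. The polynomial $z\mapsto Q(t+zrp\,y/\|y\|_S)$ is bounded on $[-1,1]$ by $C_{(1+r)/2}\|Q\|_{\nu_n}$. By the Bernstein–Walsh inequality, a polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ is bounded at $z=iv$ by $(|v|+\sqrt{1+v^2})^p\le e^{p|v|}$. Hence
$$|Q(t+iy)|\le C_{(1+r)/2}\,\|Q\|_{\nu_n}\exp(\|y\|_S/r). \tag{4.3}$$

Cauchy's estimates now give $\|G_n\|_{\nu_n}^2=D^kG_n(0)\le C\|G_n\|_{\nu_n}$. So the norms $\|G_n\|_{\nu_n}$ are bounded, and $(G_n)$ is a normal family on $\mathbb C^d$. Let $G$ be a subsequential limit. By (A.3), $G\in L_2(\mathbb R^d)$. The support function of $S^\circ$ is $\|\cdot\|_S$, so (4.3) and the Paley–Wiener–Schwartz theorem place the spectrum of $G$ in $r^{-1}S^\circ$ for every $r<1$. Thus $G\in\mathcal H$.

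Let $F\in\mathcal D$. Since $\nu_n(\mathbb R^d)=O(p^d)$, Lemma 2 gives
$$D^kF(0)=\int G_nF\,d\nu_n+o(1).$$
The rapid decay of $F$, (A.1) and the Cauchy–Schwarz inequality make the tails of this integral uniformly small. Passing to the limit gives $D^kF(0)=\int GF$. By (4.1) and density, $G=L_k$.

The whole sequence therefore converges, and $\|G_n\|^2_{\nu_n}=D^kG_n(0)\to D^kL_k(0)=\|L_k\|_2^2$. Subtracting the integrals over $B(0,R)$ yields (4.2). $\square$

### 4.2. The $L_1$ norm in dimension one

**Proposition 4.2.** *If $d=1$ and $(\nu_n)$ is admissible, then $\int|G_n|\,d\nu_n=O(p^\epsilon)$ for every $\epsilon>0$.*

The proof carries the local information of Proposition 4.1 to all scales by means of $2\times2$ matrices. Matrix versions of the Christoffel–Darboux kernel are used to study universality in [8]. The finite-rank estimate in Step 1 is of the kind used for variances of linear statistics in [4].

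*Proof.* After a dilation we may assume $S=[-1,1]$. We drop the index $n$. Let $\Gamma(s,t)$ be the reproducing kernel of $\mathcal P_p$ in $L_2(\nu)$. The Christoffel–Darboux formula provides real polynomials $U,V$ such that
$$(t-s)\Gamma(s,t)=U(t)V(s)-U(s)V(t). \tag{4.4}$$
For $\phi\ge0$, consider the positive semidefinite matrix
$$H[\phi]=\int\phi\begin{pmatrix}U^2&UV\\UV&V^2\end{pmatrix}d\nu .$$
Expanding the square of (4.4) gives
$$\det H[\phi]=\frac12\iint\phi(s)\phi(t)(t-s)^2\Gamma(s,t)^2\,d\nu(s)\,d\nu(t). \tag{4.5}$$
For $y>0$, put $\phi_y(t)=y/(t^2+y^2)$.

*Step 1: an upper bound at every scale.* Let $\chi(t)=(t+iy)/(t-iy)$. It has modulus one, and
$$|\chi(s)-\chi(t)|^2=4(t-s)^2\phi_y(s)\phi_y(t).$$
On the complexification of $\mathcal P_p$, let $T$ be multiplication by $\chi$ followed by orthogonal projection. It is isometric on the $p$-dimensional subspace of polynomials divisible by $t-iy$. Its Hilbert–Schmidt norm therefore satisfies
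$$\iint\chi(s)\overline{\chi(t)}\,\Gamma(s,t)^2\,d\nu\,d\nu=\|T\|_{HS}^2\ge p.$$
Since $\iint\Gamma^2\,d\nu\,d\nu=p+1$, (4.5) gives
$$\det H[\phi_y]=\tfrac14\big(p+1-\|T\|_{HS}^2\big)\le\tfrac14. \tag{4.6}$$

*Step 2: a matching lower bound.* Let $A_j=[j\pi,(j+1)\pi)$. Suppose $j=o(p)$. Proposition 4.1, applied with $k=0$ to translates of $\nu$, shows that
$$\Gamma(j\pi+s,j\pi+t)\longrightarrow\frac{\sin(t-s)}{\pi(t-s)}$$
locally uniformly. By (4.5) and (A.3),
$$\det H[\mathbf 1_{A_j}]\longrightarrow\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\sin^2(t-s)\,ds\,dt=\frac14.$$
Fix $\eta\in(0,1/8)$. There is a $\delta>0$ such that, for large $n$, $\det H[\mathbf 1_{A_j}]\ge(1-\eta)^2/4$ for all $|j|\le\delta p$. Otherwise, a diagonal choice would produce a sequence $j=o(p)$ contradicting the last display.

The function $\sqrt{\det}$ is superadditive on positive semidefinite $2\times2$ matrices. For $\phi$ even and decreasing on $[0,\infty)$, it follows that
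$$\sqrt{\det H[\phi]}\ge\frac{1-\eta}2\sum_{|j|\le\delta p}\inf_{A_j}\phi\ge\frac{1-\eta}{\pi}\int_\pi^{\pi\delta p}\phi(t)\,dt .$$
Apply this to $\frac12\phi_{2y}$ and to $\phi_y-\frac12\phi_{2y}$. Both have the form $y^{-1}g(t/y)$, with respectively
$$g(u)=\frac1{u^2+4},\qquad g(u)=\frac3{(u^2+1)(u^2+4)}.$$
In both cases $\int_0^\infty g=\pi/4$. Hence there are constants $y_0\ge1$ and $\delta'>0$ such that, for $y_0\le y\le\delta'p$,
$$\det H[\tfrac12\phi_{2y}]\ge\frac{(1-\eta)^4}{16},\qquad\det H[\phi_y-\tfrac12\phi_{2y}]\ge\frac{(1-\eta)^4}{16}. \tag{4.7}$$

*Step 3: doubling the scale.* For such $y$, let $a_1,a_2\in[0,1]$ be the eigenvalues of
$$H[\phi_y]^{-1/2}H[\tfrac12\phi_{2y}]H[\phi_y]^{-1/2}.$$
By (4.6) and (4.7), both $a_1a_2$ and $(1-a_1)(1-a_2)$ are at least $(1-\eta)^4/4$. Multiply these bounds and use $4a(1-a)\le1$. This gives $4a_i(1-a_i)\ge1-8\eta$, that is, $(2a_i-1)^2\le8\eta$, for $i=1,2$. In the order of quadratic forms, therefore,
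$$H[\phi_{2y}]\le(1+3\sqrt\eta)H[\phi_y].$$
Only boundedly many doublings separate $\delta'p$ from $2p$, and for these we use $\phi_{2y}\le2\phi_y$. We obtain
$$H[\phi_y]\le Cp^{5\sqrt\eta}H[\phi_{y_0}]\qquad\text{for }y=2^ly_0\le2p,\quad l=0,1,\dots \tag{4.8}$$

*Step 4: summation.* Put $g_j(t)=\partial_s^j\Gamma(s,t)|_{s=0}$ and $g_{-1}=0$. Then $g_k=G_n$, and $\|g_j\|_\nu=O(1)$ by Proposition 4.1. Differentiating (4.4) shows that $R_j=tg_j-jg_{j-1}$ is a linear combination of $U$ and $V$. Also $\int\phi_{y_0}R_j^2\,d\nu=O(1)$. Since $\phi_y\ge1/(5y)$ on $[-2y,2y]$, (4.8) yields
$$\int_{|t|\le2y}R_j^2\,d\nu\le Cyp^{5\sqrt\eta}.$$
By (A.1) and the Cauchy–Schwarz inequality, $\int_{y<|t|\le2y}|R_j/t|\,d\nu\le Cp^{5\sqrt\eta/2}$.

There are $O(\log p)$ such shells, and $[-y_0,y_0]$ contributes $O(1)$ to $\int|g_j|\,d\nu$. For $|t|\ge1$ we have $|g_j|\le|R_j/t|+j|g_{j-1}|$. Induction on $j$ gives $\int|g_k|\,d\nu=O(p^{5\sqrt\eta/2}\log p)$, and $\eta$ is arbitrary. $\square$

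### 4.3. The least squares weights

From now on, "uniformly" means uniformly in $x\in I$ and $(h,p)\in\Theta_n$. A uniform limit or bound holds if it holds along every sequence of such parameters with $n\to\infty$. Note that $h\ge b\ge1/n$ and $p\le h_0n$ for large $n$. Put
$$t_i=\frac{X_i-x}b,\qquad\kappa_i=K(t_i/p),\qquad\mu=\frac1{nb^df(x)}\sum_{i\le n}\delta_{t_i},\qquad\nu=\frac1{nb^df(x)}\sum_{i\le n}\kappa_i\delta_{t_i}.$$
For $\varphi\in C_c(\mathbb R^d)$, define vectors $w$ and $e(n,b,x)$ by
$$w_i=\sqrt{nb^{d+2|k|}}\;W_i(x),\qquad e_i(n,b,x)=\frac{\varphi(t_i)}{f(x)\sqrt{nb^d}},\qquad i\le n.$$
We extend them by zeros and use the norm and inner product of $\ell^2$.

**Lemma 3.** *For almost every design sequence, the measures $\nu$ are admissible along every sequence of parameters. The minimizer in (1.1) is eventually unique for all parameters. Moreover, for every $\varphi\in C_c(\mathbb R^d)$, uniformly,*
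$$\|w-e(n,b,x)\|^2=\|L_k-\varphi\|_2^2/f(x)+o(1). \tag{4.9}$$

*Proof.* Tile $\mathbb R^d$ by cubes of volume $\omega_n^{1/2}\log n/n$. Chernoff's bound and the Borel–Cantelli lemma give, almost surely,
$$\max_{D\subset J}\Big|\frac{\#\{i\le n:X_i\in D\}}{n\,\mathbb P(X\in D)}-1\Big|\longrightarrow0, \tag{4.10}$$
where $D$ runs over the $O(n)$ tiles contained in $J$.

The tiles have side $o(b)$, we have $b\to0$, and the windows stay away from $\partial J$. For fixed $\eta>0$, it follows that
$$\mu(B(t,\eta))\sim|B(0,\eta)|\,f(x+bt)/f(x)$$
uniformly in $t\in pS$. Likewise, translates of $\mu$ by $o(p)$ converge vaguely to Lebesgue measure. Together with (K.1–2), this proves admissibility. Uniqueness follows from Proposition 4.1.

Let $G$ be the polynomial associated with $\nu$ in that proposition. The normal equations for (1.1), tested against $G$, give
$$w_i=\frac{\kappa_iG(t_i)}{f(x)\sqrt{nb^d}},\qquad\mathcal L_n(x)=\int|G|\,d\nu. \tag{4.11}$$
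The left side of (4.9) therefore equals $f(x)^{-1}\int\{K(t/p)G(t)-\varphi(t)\}^2d\mu$. On a fixed ball, the integrand tends uniformly to $(L_k-\varphi)^2$. Outside a large ball, it is controlled by (4.2), since $K^2\le\|K\|_\infty K$. $\square$

The vector $w$ can jump when an observation enters the window. The next lemma shows that such changes take place in boundedly many directions at a time.

**Lemma 4.** *There is a constant $A=A(d,\alpha)$ such that, almost surely for large $n$, the set $\{w:x\in I,\ (h,p)\in\Theta_n\}$ is covered by $n^A$ balls of radius $1/n$.*

*Proof.* Put $a=2\alpha+5$. For each $p$, partition the allowed pairs $(x,h)$ into nonrandom cells of diameter at most $n^{-a}$. This takes $O(n^{(d+1)a+1})$ cells in all. Pick $(x',h')$ in each cell, and set
$$\kappa_i'=K\Big(\frac{X_i-x'}{h'}\Big),\qquad E=\Big\{i\le n:\Big|\frac{\|X_i-x'\|_S}{h'}-1\Big|\le n^{-2}\Big\}.$$
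Since $\mathbb P(i\in E)=O(n^{-2})$, we have $\mathbb P(\#E\ge M)=O(n^{-M})$. Fix an integer $M>(d+1)a+3$. Almost surely, for large $n$, every cell has $\#E<M$.

Associate with a cell the linear space $\mathcal V$ of vectors $z\in\mathbb R^n$ such that

(i) for some $P\in\mathcal P_p$, $z_i=\kappa_i'P(X_i)$ for all $i\notin E$;

(ii) $\sum_iz_iQ(X_i)=0$ for all $Q\in\mathcal P_p$ with $D^kQ(x')=0$.

With at most $\#E+1$ further linear conditions, we can force $z$ to vanish on $E$ and to annihilate all of $\mathcal P_p$. Taking $Q=P$ then gives $\sum_{i\notin E}\kappa_i'P(X_i)^2=0$, so $z=0$. Hence $\dim\mathcal V\le M$.

Now let $(x,h)$ belong to the cell. For $X_i\in J$, the points $(X_i-x)/h$ and $(X_i-x')/h'$ differ by $O(n^{-3-2\alpha})$. If $i\notin E$, then either $\kappa_i=\kappa_i'=0$, or both points lie in $S$ and $\kappa_i'\ge cn^{-2\alpha}$. Define $\tilde\kappa_i=\kappa_i'$ for $i\notin E$ and $\tilde\kappa_i=\kappa_i$ for $i\in E$. By (K.1),
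$$\tilde\kappa_i=(1+O(n^{-3}))\kappa_i\qquad\text{for all }i.$$

Let $\tilde\nu$ be the measure $\nu$ with these new weights. Let $\tilde G\in\mathcal P_p$ represent the functional $Q\mapsto D^kQ(s)$ in $L_2(\tilde\nu)$, where $s=(x'-x)/b=O(n^{-4})$. For $Q=G-\tilde G$, (4.3) and Cauchy's estimates give
$$\|Q\|_{\tilde\nu}^2=\int GQ\,d(\tilde\nu-\nu)+D^kQ(0)-D^kQ(s)=O(n^{-3})\|Q\|_\nu .$$
So $w$ lies within $O(n^{-3})$ of the vector with coordinates $\tilde\kappa_i\tilde G(t_i)/(f(x)\sqrt{nb^d})$. That vector belongs to $\mathcal V$.

By (4.9), $\|w\|$ is uniformly bounded. Each cell thus requires $O(n^M)$ balls, and we may take $A=2M$. $\square$

### 4.4. Proof of Theorem 2.1

We condition on a design sequence for which (4.10) and Lemma 4 hold. The errors $\varepsilon_i=Y_i-m(X_i)$ are then independent and centered. Write $\boldsymbol\varepsilon=(\varepsilon_i)$. By (F.3), uniformly over the indices with $X_i\in J$,
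$$\log\mathbb Ee^{s\varepsilon_i}\le Cs^2\quad(s\in\mathbb R),\qquad\log\mathbb Ee^{s\varepsilon_i}=\tfrac12\sigma^2(X_i)s^2+O(|s|^3)\quad(|s|\le1). \tag{4.12}$$
Only these indices occur below. We have
$$\Delta_n^\pm(h,p)=\sup_{x\in I}\frac{\pm\langle w,\boldsymbol\varepsilon\rangle}{\sqrt{2\log b^{-d}}}.$$

*Discretization.* Fix $\delta>0$. Choose $\varphi\in C_c(\mathbb R^d)$ with $\|\varphi\|_2=\|L_k\|_2$ and $\|\varphi-L_k\|_2^2<\delta^2\min_If$. For $\eta\in(0,1)$, put $n_j=\lfloor(1+\eta)^j\rfloor$ and $b_l=(1+\eta)^{-l}$. Let $I_l\subset I$ be an $\eta b_l$-net of $I$ with $O(b_l^{-d})$ points.

To $(n,b,x)$ we attach $e'=e(n_j,b_l,x')$, where $n_j\le n<n_{j+1}$, $b_l\le b<b_{l-1}$, and $x'$ is a point of $I_l$ nearest to $x$. By (4.10), for $N=n$ and $N=n_j$,
$$\sum_{i\le N}\varphi(t_i)^2\sim Nb^df(x)\|\varphi\|_2^2.$$
So replacing $n$ by $n_j$ moves $e(n,b,x)$ by at most $C\sqrt\eta+o(1)$. Replacing $(b,x)$ by $(b_l,x')$ then changes $O(nb^d)$ coordinates. By uniform continuity of $\varphi$ and $1/f$, each changes by an arbitrarily small multiple of $(nb^d)^{-1/2}$ when $\eta$ is small. In view of (4.9), we can fix $\eta$ so that, uniformly for large $n$,
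$$\|w-e'\|\le2\delta .$$

*The remainder.* For each $n$ there are $O(n)$ possible vectors $e'$. By Lemma 4, the set of differences $w-e'$ contains a $2/n$-net of itself with at most $n^{A+2}$ elements.

On this net, apply the first bound in (4.12), a union bound and the Borel–Cantelli lemma. To pass from the net to the whole set, use the Cauchy–Schwarz inequality and the almost sure bound $\sum_{i\le n,\,X_i\in J}\varepsilon_i^2=O(n)$. Almost surely, uniformly for large $n$, we get
$$|\langle w-e',\boldsymbol\varepsilon\rangle|\le C\delta\sqrt{\log n}, \tag{4.13}$$
where $C$ does not depend on $\delta$.

*The leading term.* Put $v^2(x)=\sigma^2(x)\|L_k\|_2^2/f(x)$, so that $\max_Iv=\sigma_k(I)$. Put $\tau=\log b_l^{-d}$. By (H.2) and (4.10), uniformly over the vectors $e'$ that occur,
$$\tau\max_i(e_i')^2\to0,\qquad\sum_i\sigma^2(X_i)(e_i')^2=v^2(x')+o(1).$$
The second part of (4.12) gives, for each real $s$,
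$$\tau^{-1}\log\mathbb E\exp\big(s\sqrt\tau\langle e',\boldsymbol\varepsilon\rangle\big)=\tfrac12s^2v^2(x')+o(1).$$
Apply the Gärtner–Ellis theorem along sequences for which $x'$ converges. For each $u>0$ this gives, uniformly,
$$\mathbb P\big\{\pm\langle e',\boldsymbol\varepsilon\rangle>u\sqrt{2\tau}\big\}=b_l^{\,d\,(u^2/v^2(x')+o(1))}. \tag{4.14}$$

Let
$$Z_{j,l}^\pm=\max_{x'\in I_l}\frac{\pm\langle e(n_j,b_l,x'),\boldsymbol\varepsilon\rangle}{\sqrt{2\tau}}.$$
If $u>\sigma_k(I)$, a union bound gives $\mathbb P(Z_{j,l}^\pm>u)\le b_l^{d\epsilon}$ for some $\epsilon>0$ and all large $j$.

If $0<u<\sigma_k(I)$, there are $\epsilon>0$ and a ball in $I$ on which $u^2/v^2\le1-2\epsilon$. This ball contains at least $cb_l^{-d}$ points of $I_l$ whose vectors have disjoint supports. Independence and (4.14) give $\mathbb P(Z_{j,l}^\pm\le u)\le\exp(-cb_l^{-d\epsilon})$.

By (H.3), the pairs $(j,l)$ that occur satisfy $b_l^d\le n_j^{-\gamma}$. Both bounds are summable over these pairs. Hence $Z_{j,l}^\pm\to\sigma_k(I)$ almost surely as $j\to\infty$, uniformly in $l$.

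Finally, $\tau\sim\log b^{-d}\ge\gamma\log n$. Combining this with (4.13), we obtain
$$\limsup_{n\to\infty}\sup_{\Theta_n}|\Delta_n^\pm-\sigma_k(I)|\le C\delta/\sqrt\gamma\qquad\text{almost surely}.$$
Let $\delta\to0$ along a sequence. $\square$

### 4.5. Proof of Theorem 2.2

We use locations where the design is too sparse by a small fraction $\rho$. Such a deficit increases the variance at order $\rho$, while it reduces the exponent of the number of available locations only at order $\rho^2$.

Put $\lambda=nb^d$ and $\Lambda=\|L_k\|_2=\sigma_k(I)$. Pass to a subsequence along which $\lambda\le c_0\log n$ and $\lambda\to\lambda_0\in[0,\infty]$. We may also assume that either $p<\log n$ throughout or $p\ge\log n$ throughout.

If $\lambda_0=0$, a given window contains on average $|S|\lambda p^d=o(\dim\mathcal P_p)$ points. Then $\Delta_n^+=\infty$ with probability tending to one. So assume $\lambda_0>0$, which implies $\log b^{-d}\sim\log n$.

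*Sparse locations.* Put $2\theta=\Lambda^{-2}\int_{[0,1]^d}L_k^2$. This is positive because $L_k$ is analytic and nonzero. For small $\rho>0$, choose $F\in\mathcal D$ so close to $L_k/\Lambda$ that
$$\|F\|_2=1,\qquad D^kF(0)\ge(1-\rho^2)\Lambda,\qquad\int_{[0,1]^d}F^2>\theta.$$
Take $n^{1-o(1)}$ disjoint cubes $D_j\subset I$ of side $b\log^2n$, with centers $x_j$. Call $j$ *good* if
$$T_j:=\lambda^{-1}\sum_{X_i\in D_j}F^2\Big(\frac{X_i-x_j}b\Big)\le1-\rho\theta.$$
When $p<\log n$, the window $x_j+hS$ lies in $D_j$ for large $n$, and we also require it to contain at most $2|S|\lambda p^d$ points.

We claim that, with probability tending to one, at least $n^{1-2c_0\rho^2}$ indices are good. Deleting points preserves goodness. We may therefore replace the sample size by an independent Poisson variable of mean $n+n^{2/3}$, which makes the events "$j$ is good" independent.

Suppose first that $\lambda_0=\infty$. Stirling's formula and the inequality $(1-\rho)\log(1-\rho)+\rho\le\rho^2$ show that $x_j+b[0,1]^d$ contains exactly $\lfloor(1-\rho)\lambda\rfloor$ points with probability at least $n^{-c_0\rho^2-o(1)}$. Given this event, $T_j$ has mean $1-\rho\int_{[0,1]^d}F^2+o(1)$ and variance $O(1/\lambda)$.

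If $\lambda_0<\infty$, condition instead on $B(x_j,Rb)$ being empty, where $\int_{|t|>R}F^2<1/4$. This event has probability bounded away from zero. By Markov's inequality, so does the conditional probability that $T_j\le1/2$.

In both cases the requirement on the window holds with conditional probability tending to one. Each index is thus good with probability at least $n^{-c_0\rho^2-o(1)}$, and binomial concentration proves the claim.

*Separation of the weights.* With probability tending to one, every cube of side $b$ also contains $O(\log n)$ points. Fix a design with these two properties. We may assume that all fits are unique. Let $w^j$ be the vector $w$ at $x_j$, and put
$$q^j=\big(\lambda^{-1/2}F((X_i-x_j)/b)\big)_{i\le n}.$$
By the rapid decay of $F$, the part of $q^j$ coming from outside $D_j$ has norm $o(1)$. For distinct good indices $j,l$, therefore,
$$\|q^j\|^2\le1-\rho\theta+o(1),\qquad\|q^j-q^l\|^2\le2(1-\rho\theta)+o(1). \tag{4.15}$$

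Least squares reproduces polynomials, so $\sum_iw_i^jQ((X_i-x_j)/b)=\sqrt\lambda\,D^kQ(0)$ for $Q\in\mathcal P_p$. In either range of $p$, a good window contains $O(\lambda p^{d+1})$ points. Lemma 2 then gives, for good $j$ and all $l$,
$$\langle w^j,q^l\rangle=D^kF\Big(\frac{x_j-x_l}b\Big)+O(p^de^{-cp})(1+\|w^j\|). \tag{4.16}$$

If some $\|w^j\|$ exceeds $\sqrt{\log n}$, the single Gaussian variable $\langle w^j,\boldsymbol\varepsilon\rangle$ makes $\Delta_n^+>\Lambda+1$ with conditional probability bounded away from zero. So suppose that $\|w^j\|\le\sqrt{\log n}$ for all $j$. Put $s=(1-\rho^2)\Lambda/\sqrt{1-\rho\theta}$. Then, uniformly over distinct good indices,
$$\|w^j-w^l\|^2\ge2s^2-o(1). \tag{4.17}$$
For $p<\log n$, this holds because the vectors have disjoint supports, while (4.15) and (4.16) with $l=j$ give $\|w^j\|\ge s-o(1)$. For $p\ge\log n$, the error in (4.16) is $o(1)$, so
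$$\langle w^j-w^l,q^j-q^l\rangle\ge2(1-\rho^2)\Lambda-o(1).$$
Then (4.17) follows from (4.15) and the Cauchy–Schwarz inequality.

*Conclusion.* Let $Z=\max_{j\text{ good}}\langle w^j,\boldsymbol\varepsilon\rangle/\sqrt{2\log b^{-d}}$, so that $Z\le\Delta_n^+$. By (4.17) and the Sudakov–Fernique comparison with independent Gaussian variables, the conditional mean of $Z$ is at least $s\sqrt{1-2c_0\rho^2}-o(1)$. Moreover,
$$s\sqrt{1-2c_0\rho^2}=\Lambda\{1+\rho\theta/2+O(\rho^2)\}.$$
For small $\rho$, this exceeds $\Lambda+2\delta$ for some $\delta\in(0,1)$. By the Gaussian Poincaré inequality, the conditional variance of $Z$ is at most $1/2+o(1)$. Cantelli's inequality now bounds the conditional probability of $\{Z>\Lambda+\delta\}$ away from zero. $\square$

### 4.6. Proofs of Theorem 3.1 and Corollary 3.1

By (4.11), $\mathcal L_n(x)=\int|G|\,d\nu$. Proposition 4.1 and the Cauchy–Schwarz inequality bound this by $O(p^{d/2})$. When $d=1$, Proposition 4.2 bounds it by $O(p^\epsilon)$. By Lemma 3, both propositions apply along every sequence of parameters. This proves Theorem 3.1.

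For the corollary, subtract from $u\mapsto m(x+hu)$ its Taylor polynomial at $0$, and apply Jackson's theorem on a cube containing $S$. For $j\ge\beta$, this gives $P_j\in\mathcal P_j$ with $|m-P_j|\le C(h/j)^\beta$ on $x+hS$. Apply Bernstein's interior inequality to the differences $P_{2^{l+1}p}-P_{2^lp}$ and sum over $l\ge0$. Since $\beta>|k|$, we get $|D^k(m-P_p)(x)|\le Cb^{\beta-|k|}$. The fit reproduces $P_p$, so
$$|\bar m_n^{(k)}(x)-m^{(k)}(x)|\le Cb^{\beta-|k|}\{1+\mathcal L_n(x)\}. \tag{4.18}$$

After normalization as in $\Delta_n^\pm$, the right side is $O(\{nh^db^{2\beta}/\log n\}^{1/2})$ in any dimension. For $d=1$ it is also $O(n^{\{1-\gamma(2\beta+1)\}/2+\epsilon})$ for every $\epsilon>0$. It therefore tends to zero in both cases of the corollary.

The centering $\tilde{\mathbb E}[\hat m_n^{(k)}(x)]$ is obtained in the same way from the measure $K(t/p)f(x+bt)f(x)^{-1}dt$. These measures are also admissible, so the same bounds hold for $\tilde{\mathbb E}[\hat m_n^{(k)}(x)]-m^{(k)}(x)$. $\square$

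## References

[1] Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics*, **186**, 345–366.

[2] Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

[3] Blondin, D. (2007). Rates of strong uniform consistency for local least squares kernel regression estimators. *Statist. Probab. Lett.*, **77**, 1526–1534.

[4] Breuer, J. and Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.*, **265**, 441–484.

[5] Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics*, **188**, 447–465.

[6] Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, **13**, 819–834.

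[7] Dony, J., Einmahl, U. and Mason, D. M. (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. arXiv:math/0601548.

[8] Eichinger, B., Lukić, M. and Simanek, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

[9] Einmahl, U. and Mason, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.*, **13**, 1–37.

[10] Ganzburg, M. I. (2020). Sharp constants of approximation theory. III. Certain polynomial inequalities of different metrics on convex sets. *J. Approx. Theory*, **252**.

[11] Huang, X. (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.

[12] Kroó, A. and Lubinsky, D. S. (2013). Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canad. J. Math.*, **65**, 600–620.

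[13] Lubinsky, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.*, **170**, 915–939.

[14] Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, **165**, 55–88.

[15] Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.
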